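\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newcommand{\bj}{\mathbf{j}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{A weighted plane wave least-squares solver for three-dimensional Helmholtz systems on cubic meshes, with nearly optimal cost in the nontrapping case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Helmholtz equation on a three-dimensional Lipschitz domain made of $N_h$ cubes of a uniform mesh. Each cube has its own constant wave number, and each boundary face carries a Dirichlet, Neumann or impedance condition. In mesh units, let $k\ge2$ bound the wave numbers and impedances, and let $\Lambda/k$, $\Lambda\ge1$, bound the $L^2$ norm of the solution operator. We construct a plane wave least-squares (PWLS) method from propagating, evanescent and nearly resonant waves, with explicit weights that depend on the angle between a wave and a face. With a diagonal preconditioner and no coarse space, its condition number is at most $C\Lambda^2\log^{32}(\Lambda N)$, where $N$ bounds the face frequencies and $C$ is absolute. For zero Dirichlet data, and for a class of Neumann and impedance data that contains plane waves and all cosine polynomials of degree below $2k$, the coefficients of an approximation with error $\varepsilon$ are computed in $O(N_h\Lambda k^2\log^C(\Lambda k/\varepsilon))$ exact arithmetic operations. On a fixed mesh with bounded $\Lambda$ this is $k^2$ up to logarithms, while a standard volume discretization has at least of order $k^3$ unknowns. The exponent $2$ is shown to be optimal.
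\end{abstract}

\maketitle

\section{Introduction}

Plane wave methods approximate solutions of the Helmholtz equation with few unknowns, but their matrices are badly conditioned \cite{HMP}. The plane wave least-squares (PWLS) method of Monk and Wang \cite{MW}, and its weighted form due to Hu and Yuan \cite{HY}, lead to Hermitian positive definite systems. The main difficulty is then to find a cheap preconditioner that remains effective at large wave numbers. Evanescent waves improve the stability of the local approximation \cite{PHM,MGP}, but this alone does not give a fast global solver.

Most preconditioners for this problem come from domain decomposition. Hu and Li \cite{HL} designed multilevel overlapping methods. Peng, Wang and Shu \cite{PWS}, and in three dimensions Peng, Shu, Wang and Zhong \cite{PSWZ}, developed adaptive BDDC methods whose two-level condition number is controlled by a prescribed tolerance. Their theory does not bound the cost, and the coarse space grows with the wave number $\kappa$. In one experiment of \cite{PSWZ}, its dimension rises from 7644 to 19236 when $\kappa$ is doubled. For finite elements, the two-level Schwarz theory of \cite{GS,GST} gives robust iteration counts with coarse spaces that resolve the waves throughout the volume. Such methods, like the sweeping methods of \cite{EY}, work with at least of order $\kappa^3$ unknowns.

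In a piecewise homogeneous medium one may hope for a cost of order $\kappa^2$. Fast boundary element methods nearly reach it for one iteration, but the number of iterations must also be controlled. For smooth convex obstacles of positive curvature, the bound in \cite{GMS} grows like $\kappa^{1/3}$. Square root preconditioners \cite{AD,BAG,AA} behave very well in experiments. However, we know of no proof that any method solves nonseparable three-dimensional problems with edges, mixed boundary conditions and material junctions in $\kappa^2$ operations up to logarithms.

We prove such a result for the model problem of \cite{PSWZ}, with zero Dirichlet data, on the uniform cubic meshes used in its experiments. The domain may be any Lipschitz union of cubes. We change the weights and the trial space of the PWLS method, and then no coarse problem and no local eigenvalue problem is needed. Let $k$ bound the wave numbers and impedances in mesh units, and let $\Lambda$ be the stability constant in \eqref{stab}. The results are as follows.
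\begin{itemize}
\item With a diagonal preconditioner, the condition number is at most $\Lambda^2$ times a power of a logarithm (Theorem \ref{thm:cond}). The constant does not depend on the number of elements, the jumps of the wave number or the arrangement of the boundary conditions.
\item For the admissible data of Section \ref{sec:cost}, accuracy $\varepsilon$ costs $\Lambda k^2$ operations per element, up to a power of $\log(\Lambda k/\varepsilon)$ (Theorem \ref{thm:cost}). No smoothness of the solution at edges or vertices is assumed.
\item Order $k^2$ operations are necessary in general (Theorem \ref{thm:lower}).
\end{itemize}
The cost is counted in exact arithmetic, and the output is a list of expansion coefficients. The powers of the logarithm are large and have not been optimized. We report no numerical experiments.

Several ingredients come from earlier work. The use of fluxes and local near-kernels as unknowns follows FETI \cite{FR}, and our face functions are modifications of those of the wave based method \cite{Desmet}. The face weight is a damped square root symbol as in \cite{AD,BAG}. Two neighbouring weights are combined by a parallel sum, as are the Schur complements in \cite{PSWZ}. The volume norm is related to those in \cite{HT,VK}, and trace norms adapted to glancing waves appear in \cite{Tataru}. The duality argument goes back to \cite{MW}, and the fast summation is that of \cite{GR}.

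The main new step is Lemma \ref{lem:free}. We fold all elements onto one cube, as is done with tiles in the transplantation method \cite{BCDS}. The folded problem is not separable. Nevertheless, its coupling conditions can be removed one coordinate direction at a time, each time at the price of a factor $\log k$.

Section 2 describes the problem and its discretization, and Section 3 the algorithm. The condition number is estimated in Section 4. Accuracy and cost are treated in Section 5, and Section 6 concludes.

\section{Problem formulation}

\subsection{Model problem}

We scale lengths so that the mesh size is $\pi$. Let $\mathcal T_h$ be a set of $N_h$ cubes of the lattice $\pi\mathbb Z^3$, and assume that the interior $\Omega$ of their union is a Lipschitz domain. Denote the interior faces by $\FF_I$. The boundary faces are divided into $\FF_d$ and $\FF_r$, with unions $\Gamma_d$ and $\Gamma_r$. Consider
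\begin{equation}\label{model}
-\Delta u-\kappa^2u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_d,\qquad \partial_{\bf n}u+i\sigma u=g\ \text{ on }\Gamma_r .
\end{equation}
Here $g\in L^2(\Gamma_r)$, $\kappa$ equals a constant $\kappa_K\ge0$ on each element $K$, and $\sigma$ equals a constant $\sigma_F\ge0$ on each $F\in\FF_r$. The choice $\sigma_F=0$ gives a Neumann face. Fix a number $k\ge2$ with $\kappa_K,\sigma_F\le k$ for all $K$ and $F$, and put $L=\log k$.

The pairings $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ are bilinear, and $\|v\|$ is the $L^2$ norm of a function $v$. Let $\VV=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_d\}$ and
\[
b(u,v)=(\nabla u,\nabla v)-(\kappa^2u,v)+i\langle\sigma u,v\rangle_{\Gamma_r}.
\]
We assume that for each $\phi\in L^2(\Omega)$ there is a unique $z\in\VV$ with $b(z,v)=(\phi,v)$ for all $v\in\VV$. Let $\Lambda\ge1$ be a number such that
\begin{equation}\label{stab}
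k\|z\|\le\Lambda\|\phi\|\qquad\text{for all }\phi\in L^2(\Omega).
\end{equation}
We call a family of problems on a fixed mesh \emph{nontrapping} if $\Lambda$ stays bounded as $k\to\infty$.

Throughout, $A\lesssim B$ means $A\le CB$ with an absolute constant $C$. In particular $C$ does not depend on $\Omega$, $\kappa$, $\sigma$, $k$ or $\Lambda$.

\subsection{Weighted plane wave least squares functional}

The functions $c_0=\pi^{-1/2}$ and $c_j(t)=(2/\pi)^{1/2}\cos jt$, $j\ge1$, form an orthonormal basis on every lattice interval. Their products give bases $c_\bj$, $\bj\in\mathbb N_0^3$, on each element and $c_j$, $j\in\mathbb N_0^2$, on each face. Subscripts $\bj$ and $j$ denote coefficients in these bases. On an element $K$ put
\[
d_\bj=|\bj|^2-\kappa_K^2,\qquad \mu_\bj=|d_\bj|+k .
\]
Let $X=\prod_KH^1(K)$. This space and its dual are given the norms
\[
\|v\|_X^2=\sum_{K,\bj}\mu_\bj|v_\bj|^2,\qquad \|\phi\|_{X^*}^2=\sum_{K,\bj}\mu_\bj^{-1}|\phi_\bj|^2 .
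\]
Since $|\bj|^2+k^2\lesssim k\mu_\bj$, we have
\begin{equation}\label{h1}
\|v\|_{1,k}^2:=\sum_K\|\nabla v\|_{L^2(K)}^2+k^2\|v\|^2\lesssim k\|v\|_X^2 .
\end{equation}

Let $n=\lceil2k\rceil$. For an integer $t\ge0$, put $[t]=t$ if $t<n$, and $[t]=2^rn$ if $2^rn\le t<2^{r+1}n$ with $r\ge0$. The face weights of $K$ are
\begin{equation}\label{weight}
w_{K,j}=\Big(\big|[j_1]^2+[j_2]^2-\kappa_K^2\big|+k\Big)^{1/2},\qquad j\in\mathbb N_0^2 .
\end{equation}
Because $n\ge2k$, the rounding changes \eqref{weight} by a bounded factor only. Thus $w_{K,j}$ is a regularized modulus of the normal wave number. If $\kappa_K=k$, it is of order $k$ at normal incidence and of order $\sqrt k$ at glancing incidence. For families indexed by the pairs $(K,F)$, $F\subset\partial K$, define
\[
\|\psi\|_\pm^2=\sum_{K,F,j}w_{K,j}^{\pm1}|\psi_{K,F,j}|^2 .
\]
Let $\gamma v$ be the family of face traces of $v\in X$, and let $\gamma^*\psi$ be the functional $v\mapsto\sum_{K,F}\langle\psi_{K,F},v_K\rangle_F$. A face $F\subset\{x_1=t\}$ contributes $c_{j_1}(t)\psi_{K,F,(j_2,j_3)}$ to $(\gamma^*\psi)_\bj$.

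A \emph{flux} is a family $\psi$ with $\psi_{K,F}=-\psi_{K',F}$ whenever $K$ and $K'$ share $F$. The nearly resonant modes of $K$ are
\[
\Sigma_K=\{\bj:|d_\bj|\le k\}.
\]
The unknown is a pair $\xi=(\psi,\alpha)$, where $\psi$ is a flux and $\alpha$ has one entry for each $K$ and $\bj\in\Sigma_K$. Let $\XX$ be the Hilbert space of such pairs with
\[
\|\xi\|_\XX^2=\|\psi\|_-^2+k\sum|\alpha_\bj|^2<\infty .
\]
The field $v=U\xi$ and its volume residual $f$ are defined on each element by
\begin{equation}\label{field}
\begin{array}{lll}
v_\bj=d_\bj^{-1}(\gamma^*\psi)_\bj, & f_\bj=0, & \bj\notin\Sigma_K,\\[2pt]
v_\bj=\alpha_\bj, & f_\bj=d_\bj\alpha_\bj-(\gamma^*\psi)_\bj, & \bj\in\Sigma_K .
\end{array}
\end{equation}
Hence $d_\bj v_\bj=f_\bj+(\gamma^*\psi)_\bj$ for all $\bj$, that is,
\begin{equation}\label{green}
\sum_K\int_K(\nabla v\cdot\nabla y-\kappa_K^2vy)=(f,y)+\langle\gamma^*\psi,y\rangle,\qquad y\in X .
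\end{equation}

These fields are built from plane waves. Let $t$ be the distance from a face, $x'$ the tangential variable and $\beta^2=\kappa_K^2-|j|^2$. The flux $c_j$ on that face generates the function
\[
-c_j(x')\,\frac{\cos\beta(\pi-t)}{\beta\sin\beta\pi}
\]
minus its components in $\Sigma_K$. At a resonance the difference is understood as a limit. The displayed function is a sum of at most eight propagating or evanescent plane waves. Each mode in $\Sigma_K$ is a sum of at most eight plane waves whose wave number is close to $\kappa_K$.

The weighted least squares functional is
\begin{align}
J(\xi)={}&\sum_{F\in\FF_I}\sum_j\frac{|(v_K-v_{K'})_j|^2}{w_{K,j}^{-1}+w_{K',j}^{-1}}
+\sum_{F\in\FF_d}\sum_jw_{K,j}|(v_K)_j|^2\nonumber\\
&+\sum_{F\in\FF_r}\sum_j\frac{w_{K,j}}{w_{K,j}^2+\sigma_F^2}\,\big|(\psi_{K,F}+i\sigma_Fv_K-g)_j\big|^2+\frac1k\|f\|^2,\label{J}
\end{align}
where $K$ and $K'$ are the elements adjacent to $F$. We write it as $J(\xi)=\|T\xi-\hat g\|_Y^2$. Here $T$ is linear, $\hat g$ contains the data, and $Y$ is the weighted sequence space defined by \eqref{J}.

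\subsection{Discretization of the variational formulation}

For $m=2^rn$, $r\ge0$, the even integers in $[m,2m)$ form a \emph{block}, and so do the odd ones. A \emph{cell} is a block or a single index below $n$. With a block $I\subset[m,2m)$ we associate the disc $\mathbb D_I=\{\zeta\in\mathbb C:|\zeta-3m/2|<3m/4\}$. On this disc
\begin{equation}\label{disc}
\operatorname{Re}\zeta^2\ge9m^2/16\ge2k^2+1 .
\end{equation}
By Cauchy's estimate, a holomorphic function bounded by $1$ on $\mathbb D_I$ differs on $I$ from its Taylor polynomial of degree $q-1$ by at most $3(2/3)^q$. This also holds for functions with values in a Hilbert space.

Fix integers $\ell\ge0$ and $q\ge1$, and let $N=2^\ell n$. Let $S$ be the space of sequences that vanish for $j\ge N$ and are polynomials in $j$ of degree below $q$ on each block. Define
\[
\XX_h=\{(\psi,\alpha)\in\XX:\ (\psi_{K,F,j})_j\in S\otimes S\text{ for all }K,F\}.
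\]
The discrete problem is to minimize $J$ over $\XX_h$.

Each face has at most $(n+2\ell q)^2$ unknowns. The unit cubes centred at the points $\bj$ with $|d_\bj|\le2k$ lie in a shell $\big||\zeta|^2-\kappa_K^2\big|\le Ck$ of volume $O(k^2)$. Therefore
\begin{equation}\label{shell}
\#\Sigma_K\le\#\{\bj:|d_\bj|\le2k\}\lesssim k^2 .
\end{equation}

\begin{lemma}\label{lem:count}
For $a\ge-k^2$ and $\lambda\ge k$,
\[
\#\{j\in\mathbb N_0:|j^2+a|\le\lambda\}\lesssim\frac{\lambda}{(|a|+\lambda)^{1/2}},\qquad
\sum_{j\ge0}\frac1{|j^2+a|+\lambda}\lesssim\frac{L}{(|a|+\lambda)^{1/2}} .
\]
\end{lemma}

\begin{proof}
The set is empty if $a>\lambda$, and it has $O(\lambda^{1/2})$ points if $|a|\le2\lambda$. If $a<-2\lambda$, it lies in an interval of length $O(\lambda|a|^{-1/2})$, and $\lambda|a|^{-1/2}\ge1$. This proves the first bound. It follows that the sum is at most $C\sum(|a|+\lambda')^{-1/2}$, taken over $\lambda'=2^r\lambda$ with $r\ge0$ and $\lambda'\ge a$. At most $O(L)$ of these terms have $\lambda'<|a|$, and the others decay geometrically.
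\end{proof}

\begin{lemma}\label{lem:upper}
For all $v\in X$, all families $\psi$ and all $\xi\in\XX$,
\begin{gather}
\|\gamma v\|_+^2\lesssim L\|v\|_X^2,\qquad \|\gamma^*\psi\|_{X^*}^2\lesssim L\|\psi\|_-^2,\label{trace}\\
\|U\xi\|_X\lesssim L^{1/2}\|\xi\|_\XX,\qquad\|T\xi\|_Y\lesssim L\|\xi\|_\XX .\label{upper}
\end{gather}
Let $\xi=(\psi,\alpha)\in\XX_h$ and $M\ge N$, and let $v^>$ be the part of $U\xi$ with $|\bj|_\infty\ge M$. Then
\begin{equation}\label{tail}
\|\psi\|\lesssim N^{1/2}\|\psi\|_-,\qquad\|v^>\|_X\lesssim(N/M)^{1/2}\|\psi\|_- .
\end{equation}
\end{lemma}

\begin{proof}
On a face $x_1=t$ the trace has coefficients $\sum_{j_1}c_{j_1}(t)v_\bj$. The Cauchy--Schwarz inequality and Lemma \ref{lem:count}, with $a=j_2^2+j_3^2-\kappa_K^2$ and $\lambda=k$, give the first bound in \eqref{trace}. The second is its dual.

We have $\mu_\bj\le2|d_\bj|$ outside $\Sigma_K$ and $\mu_\bj\le2k$ inside. So \eqref{field} gives
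\[
\|U\xi\|_X^2+k^{-1}\|f\|^2\lesssim\|\gamma^*\psi\|_{X^*}^2+k\sum|\alpha_\bj|^2\lesssim L\|\xi\|_\XX^2 .
\]
The interior weight in \eqref{J} is at most $\min(w_{K,j},w_{K',j})$, and $w/(w^2+\sigma^2)\le\min(1/w,w/\sigma^2)$. Together with \eqref{trace}, this proves \eqref{upper}.

Finally, $w_{K,j}\lesssim N$ for $|j|_\infty<N$, which gives the first bound in \eqref{tail}. If $j_1\ge M$, only the two faces normal to $x_1$ contribute to $(\gamma^*\psi)_\bj$, and $\mu_\bj d_\bj^{-2}\lesssim j_1^{-2}$. The other directions are alike. Hence $\|v^>\|_X^2\lesssim M^{-1}\|\psi\|^2$.
\end{proof}

\section{The algorithm}

\subsection{Diagonal preconditioner}

On each cell choose an $\ell^2$-orthonormal basis of the admitted polynomials, and take tensor products on the faces. The weights \eqref{weight} are constant on products of cells. Hence the Gram matrix of $\|\cdot\|_\XX$ is diagonal. Its entries are $w_{K,j}^{-1}+w_{K',j}^{-1}$ on interior faces, $w_{K,j}^{-1}$ on boundary faces, and $k$ for the resonant modes.

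This matrix is the preconditioner. If $T_h$ is the restriction of $T$ to $\XX_h$, the preconditioned operator is $T_h^*T_h$, with the adjoint taken in $\XX_h$ and $Y$.

Let $P$ be the $\ell^2$-orthogonal projection onto $S$, and let $\Pi$ act as $P\otimes P$ on each face and as the identity on $\alpha$. For the same reason, $\Pi$ is the orthogonal projection of $\XX$ onto $\XX_h$.

\subsection{Fast evaluation}

\begin{lemma}\label{lem:fast}
For $0<\eta<1/2$ there is a linear map $\tilde T:\XX_h\to Y$ with $\|\tilde T-T_h\|\le\eta$ and the following property. One can apply $\tilde T^*\tilde T$, and form $\tilde T^*\Pi\hat g$ from the coefficients of $\Pi g$, in
\[
O\big(N_hk^2(q+\log(N/\eta))^C\big)
\]
arithmetic operations.
\end{lemma}

\begin{proof}
By \eqref{shell}, all terms that involve $\Sigma_K$ can be computed directly. It remains to compute the traces of the nonresonant part of $v$, one element at a time.

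Discard the modes with $|\bj|_\infty\ge M$, where $M=2^{\ell'}n\ge N$. By \eqref{trace} and \eqref{tail}, this changes $T_h$ by at most $\eta/2$ for some $M\le(N/\eta)^C$. Below we replace the remaining factors $d_\bj^{-1}$ by approximations with error $O((2/3)^{q'})$. This changes the operator by $O(M^C(2/3)^{q'})$, independently of $N_h$, because each face meets at most two elements. So we may take $q'=O(\log(N/\eta))$.

\emph{Products of three cells with at least one block.} There are $O(\ell'(n+\ell')^2)$ of these. By \eqref{disc}, $d_\bj^{-1}$ is holomorphic and bounded by $1$ when the block variables range over their discs. Replace it by its tensor Taylor polynomial of degree below $q'$. On such a product $(\gamma^*\psi)_\bj$ is also a polynomial, since each index has fixed parity. The trace sums are then sums of polynomials over arithmetic progressions. They are evaluated in closed form in $(q+q')^C$ operations. The results are polynomials on products of two cells, and their $Y$ inner products are evaluated in the same way.

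\emph{The indices $\bj\in[0,n)^3$.} After fixing one index, say $j_3$, every required sum has the form
\[
\sum_{j_1:\ |s_{j_1}-t_{j_2}|>k}\frac{y_{j_1}}{s_{j_1}-t_{j_2}},\qquad s_{j_1}=j_1^2,\quad t_{j_2}=\kappa_K^2-j_2^2-j_3^2,\quad 0\le j_1,j_2<n .
\]
Use the one-dimensional multipole scheme \cite{GR} on half-open dyadic intervals of lengths $k,2k,4k,\dots$. There are $O(\log n)$ levels with $O(n)$ nonempty intervals each. On two nonadjacent intervals of one level, the Taylor expansion of $1/(s-t)$ converges with ratio $1/2$. So these interactions cost $O(nq'^2\log n)$ for each $j_3$. The remaining pairs satisfy $|s-t|\le2k$. By \eqref{shell} there are $O(k^2)$ of them over all $j_3$, and they are summed directly.

The adjoint is applied by transposing these steps, at the same cost.
\end{proof}

\begin{algorithm}\label{alg}
Let the coefficients of $\Pi g$ and the parameters $\ell,q,\eta,\nu$ be given.
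\begin{description}
\item[Step 1.] Form $\tilde T^*\Pi\hat g$.
\item[Step 2.] Starting from zero, perform $\nu$ conjugate gradient steps in $\XX_h$ for the equation $\tilde T^*\tilde T\xi=\tilde T^*\Pi\hat g$.
\item[Step 3.] Return the last iterate $\xi^\nu$. The approximate solution is $U\xi^\nu$.
\end{description}
\end{algorithm}

\section{Theoretical estimates}

The largest eigenvalue of $T_h^*T_h$ is bounded by \eqref{upper}. This section bounds the smallest one.

\subsection{Stability in the norm of $X$}

The map $t\mapsto\arccos(\cos t)$, applied in each coordinate, folds every element onto $Q=(0,\pi)^3$. The two sides of an interior face are mapped to the same face of $Q$, with the same tangential coordinates. A function in $X$ thus becomes a function $Q\to\mathbb C^{N_h}$. It belongs to $\VV$ exactly when its trace on each face $\Gamma$ of $Q$ takes values in a certain fixed subspace $V_\Gamma$. In this subspace, the components of two elements joined across $\Gamma$ agree, and the Dirichlet components vanish.

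More generally, a \emph{configuration} consists of a space $V=\mathbb C^p$, a diagonal matrix $\kappa$ with entries in $[0,k]$, and, for each face $\Gamma$ of $Q$, a diagonal matrix $\sigma_\Gamma\ge0$ and a subspace $V_\Gamma$ spanned by real vectors. Let $B$ be the self-adjoint operator of the quadratic form
\[
B[v]=\int_Q(|\nabla v|^2-|\kappa v|^2)+\sum_\Gamma\int_\Gamma|\sigma_\Gamma^{1/2}v|^2,\qquad v\in H^1(Q;V),\quad v|_\Gamma\in V_\Gamma .
\]
The boundary term here is real. The operator $B$ has compact resolvent, commutes with complex conjugation, and satisfies $B\ge-k^2$. On its form domain put
\[
\|v\|_B=\|(|B|+k)^{1/2}v\|,
\]
and let $\|\cdot\|_{B^*}$ be the dual norm. To \emph{free} a coordinate direction means to set $V_\Gamma=V$ and $\sigma_\Gamma=0$ on the two faces normal to it. When all three directions are free, $\|\cdot\|_B=\|\cdot\|_X$.

For a function $y$ on $(0,\pi)$, write $|y|_\partial^2=|y(0)|^2+|y(\pi)|^2$.

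\begin{lemma}\label{lem:ode}
Let $a\ge-k^2$, $\lambda\ge k$ and $w=(|a|+\lambda)^{1/2}$. If $y\in H^2(0,\pi)$ and $-y''+ay=f$, then
\[
w|y|_\partial^2+w^{-1}|y'|_\partial^2\lesssim\lambda^{-1}\|f\|^2+
\begin{cases}\lambda\|y\|^2,&a\le\lambda,\\ \|y'\|^2+a\|y\|^2,&a>\lambda.\end{cases}
\]
\end{lemma}

\begin{proof}
If $a>\lambda$, apply $w|y|_\partial^2\lesssim\|y'\|^2+w^2\|y\|^2$ to $y$ and to $y'/w$, and use $y''=ay-f$.

Let $a\le\lambda$ and $\rho=w/\lambda$, so that $1/w\le\rho\le\sqrt2$. Let $e$ solve $-e''+ae=0$ with $(e(0),e'(0))$ equal to $(1,0)$ or $(0,w)$. Then $|e|+|e'|/w\lesssim1$ on $[0,\rho]$. Indeed, $w\rho\le2$ if $|a|\le\lambda$, and $e$ is trigonometric with frequency comparable to $w$ if $a<-\lambda$.

Fix a smooth $\theta$ that equals $1$ near $0$ and vanishes on $[1,\infty)$, and test the equation with $\theta(t/\rho)e(t)$. The operator $-\partial_t^2+a$ maps this test function to a function of size $O(w/\rho)=O(\lambda)$ supported in $[0,\rho]$. Two integrations by parts give
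\[
|y'(0)|+w|y(0)|\lesssim\rho^{1/2}(\|f\|+\lambda\|y\|).
\]
Square this and divide by $w$. The other endpoint is treated in the same way.
\end{proof}

\begin{lemma}\label{lem:free}
Let $B'$ be obtained from $B$ by freeing one direction, with faces $\Gamma_0$ and $\Gamma_\pi$. For every $v$ in the form domain of $B$,
\[
\|v\|_{B'}\lesssim L\|v\|_B,\qquad\|\sigma^{1/2}v\|_{L^2(\Gamma_0\cup\Gamma_\pi)}\lesssim L^{1/2}\|v\|_B .
\]
\end{lemma}

\begin{proof}
Let $t$ be the freed coordinate, and write $\mathcal R(v)=\|\sigma^{1/2}v\|^2_{L^2(\Gamma_0\cup\Gamma_\pi)}$. Then $B[v]=B'[v]+\mathcal R(v)$. Let $B_\perp$ be the operator on the cross-section $(0,\pi)^2$ defined by $\kappa$ and by the conditions on the four lateral faces. It has an orthonormal eigenbasis $\chi_m$ with eigenvalues $a_m\ge-k^2$. For $v=\sum_mv_m(t)\chi_m$, Fubini's theorem gives
\[
B'[v]=\sum_m\big(\|v_m'\|^2+a_m\|v_m\|^2\big).
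\]
So $B'$ has the eigenbasis $c_j(t)\chi_m$, with eigenvalues $j^2+a_m$.

First let $v$ lie in the domain of $B$, and put $f=Bv$. Fix $\lambda\ge k$ and set
\[
E=\lambda\|v\|^2+\lambda^{-1}\|f\|^2,\qquad w_m=(|a_m|+\lambda)^{1/2}.
\]
The functions $\theta(t)\chi_m$ with $\theta\in C_c^\infty(0,\pi)$ belong to the form domain of $B$. Testing with them shows that $-v_m''+a_mv_m=f_m$. Hence
\begin{equation}\label{pm}
p_m:=\big[v_m'\overline{v_m}\big]_0^\pi=\|v_m'\|^2+a_m\|v_m\|^2-(f_m,\overline{v_m}).
\end{equation}
The series $\sum p_m$ converges absolutely. Since $B[v]=(f,\bar v)$, its sum is
\begin{equation}\label{sign}
\sum_mp_m=-\mathcal R(v)\le0 .
\end{equation}
This is the only information we use about the conditions on $\Gamma_0$ and $\Gamma_\pi$.

By the first case of Lemma \ref{lem:ode}, $\sum_{a_m\le\lambda}|p_m|\lesssim E$. Then \eqref{sign} gives $\operatorname{Re}\sum_{a_m>\lambda}p_m\le CE$, and \eqref{pm} gives
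\[
\sum_{a_m>\lambda}\big(\|v_m'\|^2+a_m\|v_m\|^2\big)\lesssim E .
\]
Using both cases of Lemma \ref{lem:ode}, and then \eqref{sign} again, we obtain
\begin{equation}\label{cauchy}
\sum_m\big(w_m|v_m|_\partial^2+w_m^{-1}|v_m'|_\partial^2\big)\lesssim E,\qquad\mathcal R(v)\lesssim E .
\end{equation}
The cosine coefficients of $v_m$ satisfy $(j^2+a_m)v_{m,j}=f_{m,j}+[v_m'c_j]_0^\pi$. By Lemma \ref{lem:count} and \eqref{cauchy},
\begin{equation}\label{piece}
\|v\|_{B'}^2\le\sum_{m,j}(|j^2+a_m|+\lambda)|v_{m,j}|^2
\lesssim E+\sum_{m,j}\frac{|v_m'|_\partial^2}{|j^2+a_m|+\lambda}\lesssim LE .
\end{equation}

Now let $v$ be any element of the form domain. For $\lambda=2^rk\le4k^2$, $r\ge0$, let $v^\lambda$ be its spectral part on which $\lambda/2<|B|+k\le\lambda$. Let $v^\infty$ be the remainder. For $v^\lambda$ we have $E\lesssim\|v^\lambda\|_B^2$, so \eqref{cauchy} and \eqref{piece} apply. On the remainder $B>k^2$. Since $|B'|\le B'+2k^2$,
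\[
\|v^\infty\|_{B'}^2+\mathcal R(v^\infty)\le B[v^\infty]+3k^2\|v^\infty\|^2\lesssim\|v^\infty\|_B^2 .
\]
There are $O(L)$ parts, and they are orthogonal for $\|\cdot\|_B$. Adding them costs a further factor $L^{1/2}$ in each of the two norms.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let $\phi\in X^*$, and let $z\in\VV$ satisfy $b(z,v)=\langle\phi,v\rangle$ for all $v\in\VV$. Then $\|z\|_X\lesssim\Lambda L^7\|\phi\|_{X^*}$.
\end{lemma}

\begin{proof}
By density we may assume $\phi\in L^2(\Omega)$. Let $B$ be the operator of the folded problem. By Lemma \ref{lem:free},
\begin{equation}\label{XB}
\|v\|_X\lesssim L^3\|v\|_B,\qquad\|\sigma^{1/2}v\|_{\Gamma_r}\lesssim L^{1/2}\|v\|_B,\qquad v\in\VV .
\end{equation}
The imaginary part of $b(z,\bar z)=(\phi,\bar z)$ gives $\|\sigma^{1/2}z\|_{\Gamma_r}^2\le\|\phi\|_{B^*}\|z\|_B$. Moreover, $\langle Bz,v\rangle=(\phi,v)+(1-i)\langle\sigma z,v\rangle_{\Gamma_r}$. Hence
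\[
\|z\|_B\le\|Bz\|_{B^*}+k^{1/2}\|z\|
\le\|\phi\|_{B^*}+C\big(L\|\phi\|_{B^*}\|z\|_B\big)^{1/2}+k^{1/2}\|z\| ,
\]
and therefore
\begin{equation}\label{garding}
\|z\|_B\lesssim L\|\phi\|_{B^*}+k^{1/2}\|z\| .
\end{equation}
By \eqref{stab} and $\|\phi\|_{B^*}\le k^{-1/2}\|\phi\|$, this implies $\|z\|_B\lesssim\Lambda Lk^{-1/2}\|\phi\|$. The form $b$ is symmetric, so the dual estimate $\|z\|\lesssim\Lambda Lk^{-1/2}\|\phi\|_{B^*}$ also holds. Inserting it in \eqref{garding} gives $\|z\|_B\lesssim\Lambda L\|\phi\|_{B^*}$. Finally, apply \eqref{XB} and its dual form $\|\phi\|_{B^*}\lesssim L^3\|\phi\|_{X^*}$.
\end{proof}

\subsection{Estimates for the fluxes}

We use the following regularity theorem for mixed boundary value problems \cite{HJKR}. Let $D$ be a bounded polyhedron with bi-Lipschitz boundary charts, and let the Dirichlet boundary be a finite union of closed polygons. Then there is $s>0$ such that every weak solution $z$ of the Poisson equation, with zero Dirichlet data and with source and Neumann data in $L^2$, belongs to $H^{1+s}(D)$. Its norm there is bounded by a constant times the sum of $\|z\|_{H^1(D)}$ and the $L^2$ norms of the data.

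We apply this on the patches of elements around the mesh vertices, after multiplying by a periodic partition of unity. Up to congruence there are finitely many patches and arrangements of Dirichlet faces. So the constant and the exponent are absolute. We fix such an $s\in(0,1/4]$ and write
\[
|\psi|_s^2=\sum_{K,F}\|\psi_{K,F}\|_{H^{s-1/2}(F)}^2 .
\]
Recall that for $|t|<1/2$, the $H^t$ norm on an interval or a square is equivalent to $(\sum_j(1+|j|)^{2t}|\psi_j|^2)^{1/2}$, both for cosine and for sine coefficients.

\begin{lemma}\label{lem:reg}
Let $\phi\in L^2(\Omega)$ and $g\in L^2(\Gamma_r)$, and let $z\in\VV$ satisfy $b(z,v)=(\phi,v)+\langle g,v\rangle_{\Gamma_r}$ for all $v\in\VV$. Then there is a flux $\omega$ such that \eqref{green} holds for $(z,\phi,\omega)$ in place of $(v,f,\psi)$, $\omega+i\sigma z=g$ on $\Gamma_r$, and
\[
\|z\|_{1,k}+|\omega|_s\lesssim\Lambda k^2(\|\phi\|+\|g\|).
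\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:apriori}, \eqref{trace} and \eqref{h1} give $\|z\|_{1,k}\lesssim\Lambda k^{1/2}L^8(\|\phi\|+\|g\|)$. Apply the regularity theorem with source $\phi+\kappa^2z$ and Neumann data $g-i\sigma z$. It bounds the broken $H^{1+s}$ norm of $z$ by $C\Lambda k^2(\|\phi\|+\|g\|)$.

On an element, the functional $y\mapsto\int_K(\nabla z\cdot\nabla y+y\Delta z)$ is bounded on $H^{1-s}(K)$ and depends only on the trace of $y$. It therefore defines $\omega\in H^{s-1/2}(\partial K)$. Since $|s-1/2|<1/2$, this space is the product of the spaces $H^{s-1/2}(F)$. The relations on interior faces and on $\Gamma_r$ follow by testing with smooth functions supported near the interior of one face.
\end{proof}

In particular, the solution $u$ of \eqref{model} has a flux $\psi^*$, and $\|\psi^*\|_-\lesssim k^{1/4}|\psi^*|_s$. Let $\alpha^*$ be the resonant coefficients of $u$. Then $\xi^*=(\psi^*,\alpha^*)$ belongs to $\XX$, and
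\begin{equation}\label{exact}
U\xi^*=u,\qquad T\xi^*=\hat g,\qquad\|\xi^*\|_\XX\lesssim\Lambda k^3\|g\| .
\end{equation}

Next we show that the contributions of different faces to $\gamma^*\psi$ cannot cancel by more than a logarithmic factor. Let $s_i(t)=(2/\pi)^{1/2}\sin it$ for integers $i\ge1$. On a face of $K$, put $m_j=\big||j|^2-\kappa_K^2\big|+k$. Let $\|\varphi\|_{\cos,\vartheta}^2$ and $\|\varphi\|_{\sin,\vartheta}^2$ denote $\sum_jm_j^{2\vartheta}|\varphi_j|^2$, formed with the cosine and the sine coefficients respectively.

\begin{lemma}\label{lem:sincos}
If $0<\delta\le1/8$ and $\vartheta=1/4-\delta$, then
\[
\|\varphi\|_{\sin,\vartheta}\lesssim\delta^{-2}\|\varphi\|_{\cos,\vartheta},\qquad
\|\psi\|_{\cos,-\vartheta}\lesssim\delta^{-2}\|\psi\|_{\sin,-\vartheta}.
\]
\end{lemma}

\begin{proof}
The second inequality is dual to the first. For the first, change the basis in one variable at a time. The weight is then $|j^2+a|+k$ with a fixed $a\ge-k^2$. For $\lambda=2^rk$, $r\ge0$, let $E_\lambda=\{j:\lambda\le|j^2+a|+k<2\lambda\}$.

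The matrix $(s_i,c_j)$ is orthogonal, so each submatrix $E_{\lambda'}\times E_\lambda$ has norm at most $1$. If $\lambda'\ge8\lambda$, its entries satisfy
\[
|(s_i,c_j)|\lesssim\frac{i}{|i^2-j^2|}\lesssim\frac{(|a|+\lambda')^{1/2}}{\lambda'} .
\]
By Lemma \ref{lem:count}, its squared Hilbert--Schmidt norm is then at most
\[
C\,\frac{\lambda}{\lambda'}\Big(\frac{|a|+\lambda'}{|a|+\lambda}\Big)^{1/2}\le C\Big(\frac\lambda{\lambda'}\Big)^{1/2}.
\]
In the weighted norms, the submatrices are therefore bounded by $C(\lambda/\lambda')^\delta$ for $\lambda'\ge\lambda$ and by $C(\lambda'/\lambda)^{1/8}$ for $\lambda'<\lambda$. Young's inequality for convolutions gives the bound $C/\delta$ in each of the two variables.
\end{proof}

\begin{lemma}\label{lem:sep}
For every family $\psi$ with $|\psi|_s<\infty$ and every $M\ge3$,
\[
\|\psi\|_-\lesssim(\log M)^2\big(L^2\|\gamma^*\psi\|_{X^*}+kM^{-1}|\psi|_s\big).
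\]
\end{lemma}

\begin{proof}
Fix $K$ and a face $F$, and write $\psi_F=\psi_{K,F}$. Let $t$ be the distance from $F$. Extend a finite sine sum $\varphi=\sum_j\varphi_js_j(x')$ on $F$ to $K$ by
\[
v=\sum_j\varphi_js_j(x')\,\big(1-m_j^{1/2}t\big)_+ .
\]
This function vanishes on the other five faces. Let $B$ be the scalar configuration that is free in $t$ and has Dirichlet conditions on the four lateral faces. Then $|B|+k$ is at most $-\partial_t^2+m_j$ on the sine mode $j$, so $\|v\|_B\lesssim\|\varphi\|_{\sin,1/4}$. Freeing the two lateral directions gives $\|v\|_X\lesssim L^2\|\varphi\|_{\sin,1/4}$. Since $\langle\psi_F,\varphi\rangle=\langle\gamma^*\psi,v\rangle$, we obtain
\begin{equation}\label{sine}
\|\psi_F\|_{\sin,-1/4}\lesssim L^2\|(\gamma^*\psi)|_K\|_{X^*}.
\end{equation}

Put $\tau=1/\log M$ and $\delta=\tau s/2$. Lemma \ref{lem:sincos} and H\"older's inequality give
\[
\|\psi_F\|_{\cos,-1/4}\le\|\psi_F\|_{\cos,\delta-1/4}
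\lesssim\delta^{-2}\|\psi_F\|_{\sin,-1/4}^{1-\tau}\|\psi_F\|_{\sin,s/2-1/4}^{\tau}.
\]
The last norm is at most $Ck\|\psi_F\|_{H^{s-1/2}}$, because $km_j\gtrsim(1+|j|)^2$. Now use \eqref{sine} and the inequality $x^{1-\tau}y^\tau\le e\,(x+y/M)$, and sum the squares over $K$ and $F$.
\end{proof}

\subsection{The condition number}

\begin{theorem}\label{thm:cond}
Under the assumptions of Section 2.1, let $\LL=\log(\Lambda N)$. For all $\ell\ge0$, $q\ge1$ and $\xi\in\XX_h$,
\begin{equation}\label{main}
\Lambda^{-1}\LL^{-15}\|\xi\|_\XX\lesssim\|T\xi\|_Y\lesssim L\|\xi\|_\XX .
\end{equation}
Hence the PWLS matrix is Hermitian positive definite, and its diagonally preconditioned condition number satisfies
\[
\operatorname{cond}(T_h^*T_h)\le C\Lambda^2\log^{32}(\Lambda N)
\]
with an absolute constant $C$. The minimizer $\xi_h$ of $J$ over $\XX_h$ satisfies
\[
\|\xi^*-\xi_h\|_\XX\lesssim\Lambda\LL^{16}\inf_{\xi\in\XX_h}\|\xi^*-\xi\|_\XX .
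\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{upper}. For the lower bound, let $\xi=(\psi,\alpha)\in\XX_h$, and let $v$ and $f$ be given by \eqref{field}. Put $M=A(\Lambda N)^4$, where $A\ge1$ will be a large absolute constant. Until $A$ is fixed, the implied constants do not depend on it. Split $v=v^<+v^>$ at $|\bj|_\infty=M$, as in Lemma \ref{lem:upper}.

We first estimate $v^<$ by duality. Define $\phi_\bj=\mu_\bj\overline{v_\bj}$ for $|\bj|_\infty<M$, and $\phi_\bj=0$ otherwise. Then
\[
(\phi,v)=\|v^<\|_X^2,\qquad\|\phi\|_{X^*}=\|v^<\|_X,\qquad\|\phi\|\lesssim M\|v^<\|_X .
\]
Let $z$ and $\omega$ be given by Lemma \ref{lem:reg} for this $\phi$ and $g=0$. Since $(\gamma^*\omega)_\bj=d_\bj z_\bj-\phi_\bj$, Lemmas \ref{lem:apriori} and \ref{lem:reg} yield
\[
\|z\|_X+\|\gamma^*\omega\|_{X^*}\lesssim\Lambda L^7\|v^<\|_X,\qquad|\omega|_s\lesssim\Lambda k^2M\|v^<\|_X .
\]
Apply Lemma \ref{lem:sep} to $\omega$ with $M^2$ in place of $M$, and note that $k^3\le M$. Together with \eqref{trace}, this gives
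\begin{equation}\label{dual}
k^{1/2}\|z\|+\|\gamma z\|_++\|\omega\|_-\lesssim\Lambda(\log M)^{11}\|v^<\|_X .
\end{equation}
Subtract the identities \eqref{green} for $v$ and for $z$, each tested with the other function. Both $\psi$ and $\omega$ are fluxes, $z\in\VV$, and $\omega=-i\sigma z$ on $\Gamma_r$. Therefore
\[
(\phi,v)=(f,z)-\sum_{F\in\FF_I}\langle\omega_{K,F},v_K-v_{K'}\rangle_F-\sum_{F\in\FF_d}\langle\omega,v\rangle_F+\sum_{F\in\FF_r}\langle\psi+i\sigma v,z\rangle_F .
\]
Apply the Cauchy--Schwarz inequality with the weights of \eqref{J}. On $\FF_r$ we use
\[
w^{-1}(w^2+\sigma^2)|z_j|^2=w|z_j|^2+w^{-1}|\omega_j|^2 .
\]
It follows that $|(\phi,v)|$ is at most $\|T\xi\|_Y$ times the left side of \eqref{dual}. Hence
\begin{equation}\label{low}
\|v^<\|_X\lesssim\Lambda(\log M)^{11}\|T\xi\|_Y .
\end{equation}

We now recover $\xi$ from $v$. By \eqref{field},
\[
k\sum|\alpha_\bj|^2\le\|v\|_X^2,\qquad\|\gamma^*\psi\|_{X^*}\le\|v\|_X+k^{-1/2}\|f\|\le\|v\|_X+\|T\xi\|_Y .
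\]
Apply Lemma \ref{lem:sep} to $\psi$, and use $|\psi|_s\lesssim\|\psi\|$, \eqref{tail} and \eqref{low}. We obtain
\[
\|\xi\|_\XX\le C\Lambda(\log M)^{15}\|T\xi\|_Y+C(\log M)^4\Big(\frac{N^{1/2}}{M^{1/2}}+\frac{kN^{1/2}}M\Big)\|\xi\|_\XX .
\]
Since $k\le N\le M^{1/4}$ and $M\ge A$, the coefficient of the last term is below $1/2$ for a large absolute $A$. With this choice $\log M\lesssim\LL$, and \eqref{main} follows.

Finally, $T(\xi_h-\xi)$ is the orthogonal projection of $T(\xi^*-\xi)$ onto $T\XX_h$ for every $\xi\in\XX_h$. So \eqref{main} and \eqref{upper} give the error bound.
\end{proof}

\section{Accuracy and complexity}\label{sec:cost}

The bandwidth $N$ enters Theorem \ref{thm:cond} and Lemma \ref{lem:fast} only through its logarithm. We may therefore take $N$ to be a large power of $\Lambda k/\varepsilon$. We show that a logarithmic degree $q$ then suffices.

Fix a coordinate direction. On the faces of $\FF_r$ parallel to it, let $g^j$ be the $j$th cosine coefficient of $g$ in that direction. It is a family of $L^2$ functions of the remaining tangential variable. We call $g$ \emph{admissible with bound $G$} if $\|g\|\le G$ and the following holds for each direction and each block $I$: the map $j\mapsto g^j$ agrees on $I$ with an $L^2$-valued holomorphic function on $\mathbb D_I$ that is bounded by $G$.

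If $g$ is on each face a cosine polynomial of degree below $n$ in each variable, then $g^j=0$ on all blocks and $G=\|g\|$. If $g$ is on each face a multiple of one plane wave of tangential frequency at most $k$, then $G\lesssim\|g\|$. This follows from \eqref{disc} and the formula
\[
\int_0^\pi e^{i\beta t}\cos jt\,dt=\frac{i\beta\,\big((-1)^je^{i\beta\pi}-1\big)}{j^2-\beta^2}.
\]

\begin{lemma}\label{lem:approx}
If $g$ is admissible with bound $G$, then
\[
\|\xi^*-\Pi\xi^*\|_\XX+\|\hat g-\Pi\hat g\|_Y\lesssim\Lambda k^2\big(N^{-s}+N^4(2/3)^{sq/4}\big)G .
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi^*$ and $D=\Lambda k^2G$, so that $|\psi|_s\lesssim D$ by Lemma \ref{lem:reg}. Let $P_N$ be the truncation to indices below $N$. Then
\begin{equation}\label{split}
\mathrm{Id}-P\otimes P=(\mathrm{Id}-P_N\otimes P_N)+(P_N-P)\otimes P_N+P\otimes(P_N-P).
\end{equation}
For $|j|_\infty\ge N$ we have $w_{K,j}\gtrsim|j|$. So the first term contributes $O(N^{-s}D)$ for $\psi$ and $O(N^{-1/2}G)$ for $g$. The relevant weights are at most $1$, and $P$ is an orthogonal projection. By symmetry it therefore suffices to bound the second term in $\ell^2$. For $g$ it is $O(N^{1/2}(2/3)^qG)$ by admissibility.

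For $\psi$ we use the folded problem. Let the compressed direction be $x_2$, and consider the face $x_1=0$; the other cases are alike. Let $u^j(x_1,x_3)=\int_0^\pi u\,c_j\,dx_2$. It belongs to the space $\VV_\perp$ of functions in $H^1((0,\pi)^2;\mathbb C^{N_h})$ that satisfy the constraints on the four lateral faces. Let $\psi^0$ and $\psi^\pi$ be the fluxes on $x_2=0$ and $x_2=\pi$, and put
\[
\Psi=c_j(0)\psi^0+c_j(\pi)\psi^\pi,\qquad
a_\zeta(z,y)=\int_{(0,\pi)^2}\big(\nabla z\cdot\nabla y+(\zeta^2-\kappa^2)z\cdot y\big).
\]
The functional $\Psi$ is the same for all $j$ in a block $I$, and its norm on $H^1$ is $O(D)$. Testing \eqref{green} with $c_j(x_2)y(x_1,x_3)$ gives
\[
a_j(u^j,y)+i\langle\sigma u^j,y\rangle=\langle g^j,y\rangle+\langle\Psi,y\rangle,\qquad y\in\VV_\perp .
\]
Replace $j$ by $\zeta\in\mathbb D_I$, and $g^j$ by its holomorphic extension. By \eqref{disc}, the form on the left is coercive on $H^1$ with constant $1$. So $u^j$ extends to a holomorphic function $u^\zeta$ on $\mathbb D_I$, with $\|u^\zeta\|_{H^1}\lesssim D$.

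Let $\psi_{j,r}\in\mathbb C^{N_h}$ be the coefficient of the flux on $x_1=0$ with respect to $c_j(x_2)s_r(x_3)$. For $\mathbf e\in\mathbb C^{N_h}$, test \eqref{green} with $c_j(x_2)y$, where $y=(1-x_1/\pi)s_r(x_3)\mathbf e$. This gives
\[
\psi_{j,r}\cdot\mathbf e=a_j(u^j,y)-\langle\Psi,y\rangle .
\]
Thus, on every block below $N$, the map $j\mapsto\psi_{j,r}$ has a holomorphic extension bounded by $CrN^2D$.

Let $\chi=((P_N-P)\otimes\mathrm{Id})\psi$ on this face, and put $\|\chi\|_{(t)}^2=\sum_{j,r}r^{2t}|\chi_{j,r}|^2$. Taylor approximation and the bound on $|\psi|_s$ give, respectively,
\[
\|\chi\|_{(-2)}\lesssim N^3(2/3)^qD,\qquad\|\chi\|_{(s-1/2)}\lesssim N^{1/2}D .
\]
By H\"older's inequality, $\|\chi\|_{(s/2-1/2)}\lesssim N^3(2/3)^{sq/4}D$. At this index the sine and cosine norms in $x_3$ are equivalent. Hence the cosine coefficients of $\chi$ below $N$ have $\ell^2$ norm $O(N^4(2/3)^{sq/4}D)$.
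\end{proof}

\begin{theorem}\label{thm:cost}
Under the assumptions of Section 2.1, let $u$ solve \eqref{model} with data $g$ that are admissible with bound $G$. Let $0<\varepsilon\le1/2$ and $R=\Lambda k/\varepsilon$. There are absolute constants $C_1,\dots,C_4$ such that Algorithm \ref{alg} with
\[
\ell=\lceil C_1\log R\rceil,\quad q=\lceil C_2\log R\rceil,\quad\eta=R^{-C_3},\quad\nu=\lceil C_4\Lambda\log^{17}R\rceil
\]
returns $\xi^\nu$ with
\[
\|u-U\xi^\nu\|_{1,k}\le\varepsilon G .
\]
It uses $O(N_h(k+\log^2R)^2)$ unknowns. Given the coefficients of $\Pi g$, it takes
\[
O\big(N_h\Lambda k^2\log^CR\big)
\]
exact arithmetic operations.
\end{theorem}

\begin{proof}
Once $C_1$ is fixed, $\LL\lesssim\log R$. Since $R\ge4$, a large $C_3$ makes $\eta$ less than half the lower bound in \eqref{main}. Then $\tilde T$ also satisfies \eqref{main}. Let $\tilde\xi$ minimize $\|\tilde T\xi-\Pi\hat g\|_Y$ over $\XX_h$. As at the end of the proof of Theorem \ref{thm:cond},
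\begin{align*}
\|\tilde\xi-\Pi\xi^*\|_\XX&\lesssim\Lambda\LL^{15}\|\tilde T\Pi\xi^*-\Pi\hat g\|_Y\\
&\lesssim\Lambda\LL^{15}\big(\eta\|\xi^*\|_\XX+L\|\xi^*-\Pi\xi^*\|_\XX+\|\hat g-\Pi\hat g\|_Y\big).
\end{align*}
By \eqref{h1} and \eqref{upper}, $\|U\xi\|_{1,k}\lesssim k\|\xi\|_\XX$ for all $\xi\in\XX$. Together with \eqref{exact} and Lemma \ref{lem:approx}, this gives
\[
\|u-U\tilde\xi\|_{1,k}\lesssim\Lambda^2k^4\LL^{16}\big(N^{-s}+N^4(2/3)^{sq/4}+\eta\big)G .
\]
Choose first $C_1$, and then $C_2$ and $C_3$, so that this error is at most $\varepsilon G/2$.

The conjugate gradient method reduces the error by a fixed factor in $O(\Lambda\LL^{16})$ steps, in the norm $\|\tilde T\cdot\|_Y$. The initial error in that norm is at most $\|\Pi\hat g\|_Y\le G$. Passing to the norm $\|U\cdot\|_{1,k}$ costs a factor $O(k\Lambda\LL^{15})$. So $\|U(\tilde\xi-\xi^\nu)\|_{1,k}\le\varepsilon G/2$ for large $C_4$. The number of unknowns follows from Section 2.3, and the cost from Lemma \ref{lem:fast}.
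\end{proof}

\begin{example}
Let $\Omega$ be a fixed box, from whose interior a star-shaped Lipschitz union of mesh cubes may be removed. Impose the Dirichlet condition on this obstacle and the impedance condition on the outer boundary, with $\kappa=\sigma=k$. Then $\Lambda$ is bounded independently of $k$ \cite{GPS}. So for admissible data, in particular for an incident plane wave, the problem is solved in $O(\log^{17}(k/\varepsilon))$ iterations and $O(k^2\log^C(k/\varepsilon))$ operations. The case without an obstacle is the benchmark of \cite{PSWZ}.
\end{example}

\begin{theorem}\label{thm:lower}
Under the assumptions of Section 2.1, suppose that some $F\in\FF_r$ belongs to an element with $\kappa_K\ge k/2$. There is an absolute $c>0$ with the following property. Let a deterministic algorithm return $\tilde u$ with $\|u-\tilde u\|_{1,k}\le c\|g\|$ for every cosine polynomial $g$ of degree below $n$ on $F$, extended by zero. Then it evaluates at least $ck^2$ linear functionals of $g$ on some input.
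\end{theorem}

\begin{proof}
Let $g=\sum_{|j|\le k/4}g_jc_j$ and $\beta_j=(\kappa_K^2-|j|^2)^{1/2}$, so that $k/4\le\beta_j\le k$. Let $t$ be the distance from $F$. Fix $\theta\in C_c^\infty(F)$ with $0\le\theta\le1$ and $\theta=1$ on the central square of side $\pi/2$. Fix a smooth $\theta_0(t)$ that equals $1$ near $0$ and $0$ near $\pi$. On $K$ define
\[
v=\theta(x')\theta_0(t)\sum_j\overline{g_j}\,c_j(x')\Big(\cos\beta_jt+\frac{i\sigma_F}{\beta_j}\sin\beta_jt\Big),
\]
and extend it by zero. It satisfies the homogeneous boundary conditions, and $\|(\Delta+\kappa^2)v\|\lesssim k\|g\|$. Hence
\[
\int_F\theta|g|^2=b(u,v)=-(u,(\Delta+\kappa^2)v)\lesssim k\|u\|\,\|g\| .
\]
The form on the left acts on a space of dimension $p\gtrsim k^2$. Its eigenvalues lie in $[0,1]$, and its trace is $\sum_j\int\theta c_j^2\gtrsim p$. So there is a subspace $Z$ with $\dim Z\gtrsim k^2$ on which $k\|u\|\gtrsim\|g\|$.

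Run the algorithm on $g=0$. If it evaluates fewer than $\dim Z$ functionals, they all vanish on some nonzero $g\in Z$. The outputs for $g$ and $-g$ then coincide, so one of them has error at least $k\|u\|$. For small $c$ this is a contradiction.
\end{proof}

\section{Conclusions}

On uniform cubic meshes, the PWLS method can be weighted so that a diagonal preconditioner leaves only the stability constant $\Lambda$ and logarithmic factors in the condition number. This holds for piecewise constant wave numbers and mixed boundary conditions. For zero Dirichlet data and admissible Neumann and impedance data, the resulting solver has cost $N_h\Lambda k^2$ up to logarithms. On a fixed mesh in the nontrapping case, the exponent of $k$ cannot be lowered.

The factor $\Lambda$ reflects trapping and also the size of the domain in mesh units, so it is best to use the coarsest mesh that resolves the geometry and the material. Whether a coarse space can remove this factor at comparable cost is left open. The folding argument uses the right angles of the mesh, and general polyhedral elements would need a different proof of Lemma \ref{lem:apriori}. The true power of the logarithm and the behaviour in floating point arithmetic also remain to be determined.

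\end{document}
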